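# On the limit of the grouping effect for block-correlated Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy the grouping effect can provide in a standard model of correlated columns. The relevant columns of an $n\times p$ Gaussian matrix, $n\le p$, form $k$ unknown groups of comparable size. Each group has a fixed correlation $\rho\in[1/2,1)$ and is independent of all other columns. The true vector is constant on groups, the signal-to-noise ratio is bounded, and $n^{1/7}\le k\le c_\rho n/\log p$. The error is the sum of the squared in-sample and out-of-sample prediction errors.

In the worst case over the group size, every local minimizer of the Lasso or of the $l_{1-2}$ model has error at least of order $(k/n)^{1/2}$. The $l_{1+2}$ model attains the order $(k/n)^{2/3}+k\log p/n$. No permutation-invariant convex penalty improves the exponent $2/3$, even if it is chosen after seeing the data and the true vector. The linearized Bregman iteration passes this limit. Stopped after $O(\log p)$ steps, it has error $O(k\log p/n)$ for every group size.

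**Keywords:** grouping effect, elastic net, linearized Bregman, correlated Gaussian matrix, lower bound.

## §1 Introduction

High-dimensional data often contain many noisy copies of the same quantity. The corresponding columns of the measurement matrix are highly correlated. A good recovery method should average such columns and discard the irrelevant ones, without being told which columns belong together.

Let $X\in\mathbb R^{n\times p}$ have columns $x_1,\dots,x_p$, with $n\le p$, and let
$$y=X\beta^*+z. \tag{1.1}$$
Most estimators of $\beta^*$ solve a program
$$\min_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|^2+R(\beta), \tag{1.2}$$
where $\|\cdot\|$ is the Euclidean norm. The penalty
$$R(\beta)=\lambda(\|\beta\|_1-\alpha\|\beta\|),\qquad \lambda>0,\quad 0\le\alpha\le1, \tag{1.3}$$
gives the Lasso for $\alpha=0$ and the $l_{1-2}$ model [19] for $\alpha=1$. The $l_{1+2}$ model, or elastic net [23], uses
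$$R(\beta)=\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2,\qquad\lambda_1,\lambda_2>0. \tag{1.4}$$
The linearized Bregman iteration [20] starts from $\omega^0=0$ and sets
$$\beta^l=\gamma\operatorname{shrink}_\mu(X^{\mathsf T}\omega^l),\qquad \omega^{l+1}=\omega^l+y-X\beta^l, \tag{1.5}$$
where $\operatorname{shrink}_\mu$ is soft thresholding at level $\mu$. For surjective $X$ and small $\gamma$, it converges [5] to the solution of
$$\min_\beta\ \mu\|\beta\|_1+\frac1{2\gamma}\|\beta\|^2\quad\text{subject to}\quad X\beta=y. \tag{1.6}$$

An estimator has the grouping effect if $|\hat\beta_i-\hat\beta_j|$ is bounded by a multiple of $\|x_i-x_j\|$. Zou and Hastie [23] proved this for the elastic net under a sign condition, which Zhou [22] removed. Shen, Guo and Hu [14] proved it for (1.6), and for entries of equal sign in the $l_{1-2}$ model. They also obtained stability for correlated Gaussian matrices. Penalties such as OSCAR [3] and the ordered weighted $l_1$ norms [9] were designed to strengthen the effect.

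These inequalities do not say how much accuracy is gained. The error bounds in [9, 10, 14, 15] grow with the number of nonzero coefficients, whereas successful grouping should make the error depend on the number of groups. We settle this question in the following version of the grouped example of [23].

**The grouped model.** The rows of $\sqrt nX$ are independent $\mathcal N(0,\Sigma)$ vectors, $\Sigma$ has unit diagonal, and $z\sim\mathcal N(0,I_n/n)$ is independent of $X$.

* There are unknown disjoint groups $G_1,\dots,G_k$ of sizes $m_g\in[m,2m]$. Their union is $S$.
* Two columns in one group have correlation $\rho\in[1/2,1)$. Each group is independent of all other columns. The correlations among the columns outside $S$ are arbitrary.
* The vector $\beta^*$ is constant on each group and zero outside $S$. It satisfies $\|\beta^*\|_\Sigma\le1$, where $\|b\|_\Sigma^2=b^{\mathsf T}\Sigma b$.

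Coefficients of this form arise when the columns of each group measure one latent factor and the response is linear in the factors. The number of nonzero coefficients may be far larger than $n$. The error of a vector $b$ is
$$\mathcal E(b)=\|X(b-\beta^*)\|^2+\|b-\beta^*\|_\Sigma^2 .$$

For fixed $\rho$ and $n^{1/7}\le k\le c_\rho n/\log p$, we prove the following bounds on the worst case over $m$ and $\beta^*$. They hold with high probability and up to constant factors.

| Method | Error | Result |
|---|---|---|
| Local minimizers for the Lasso and $l_{1-2}$ | at least $(k/n)^{1/2}$ | Theorem 3 |
| Any permutation-invariant convex penalty | at least $(k/n)^{2/3}$ | Theorem 5 |
| Tuned $l_{1+2}$ | at most $(k/n)^{2/3}+k\log p/n$ | Theorem 6 |
| Iteration (1.5), tuned and stopped early | at most $k\log p/n$ | Theorem 8 |

Thus three methods that all satisfy a grouping inequality have very different errors. The elastic net already has the best exponent among symmetric convex penalties, and the iteration associated with it is polynomially better than all of them. Each lower bound holds simultaneously for all penalties in its class and all positive rescalings of the estimator, including the rescaling recommended in [23]. If the irrelevant columns are independent, the lower bounds also hold for the out-of-sample error alone, up to logarithmic factors, for estimators with nonzero residual and for (1.6).

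Slow rates for the Lasso and for separable penalties were shown on specially constructed matrices in [7, 21]. Limits for general convex penalties were studied in [2, 6], where the losses are logarithmic or constant factors. The exponent $2/3$ recalls the saturation of Tikhonov regularization, which the Landweber iteration avoids [8]. In the same spirit, gradient descent can be polynomially better than ridge regression [18]. Those results concern quadratic penalties, while our lower bound uses only an order relation between the coefficients and the correlations with the residual. Bias removal by Bregman iterations was proved in [11] under an irrepresentable condition, with linearly independent active columns.

Procedures that first estimate the groups or factors [1, 4] are not of the form (1.2), and our lower bounds do not apply to them. We do not treat groups of widely different sizes, or the best symmetric penalty when $k<n^{1/7}$.

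Section 2 collects the random matrix estimates and constructs the hard example. Section 3 treats the penalized models, and Section 4 the iteration. Section 5 proves the out-of-sample lower bounds.

## §2 Correlated Gaussian matrices

Put $\delta=1-\rho$ and $L=\log p$. Throughout, $k\ge3$ and $kL\le c_0n$ for a sufficiently small absolute constant $c_0$. The letters $c,C$ denote positive absolute constants that may change from line to line. *With high probability* means with probability at least $1-C(e^{-ck}+n^{-1})$. For matrices, $\|\cdot\|$ is the spectral norm.

For $b\in\mathbb R^S$, let $Ab\in\mathbb R^k$ be the vector of group sums, and let $\Pi b$ be $b$ minus its group means. Then
$$\langle u,\Pi b\rangle=\sum_g\frac1{m_g}\sum_{\{i,j\}\subset G_g}(u_i-u_j)(b_i-b_j). \tag{2.1}$$
Let $\bar x_g$ be the mean of the columns in $G_g$. Put $\bar X=(\bar x_1,\dots,\bar x_k)$, $D=X_S\Pi$ and $\rho_g=\rho+\delta/m_g\in[1/2,1]$. We have
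$$X_Sb=\bar XAb+Db,\qquad \|b\|_\Sigma^2=\sum_g\rho_g(Ab)_g^2+\delta\|\Pi b\|^2 .$$
Moreover, $\|h\|_\Sigma^2\ge\delta\|h_S\|^2$ for every $h\in\mathbb R^p$.

The vectors $\bar x_g\sim\mathcal N(0,\rho_gI_n/n)$ are independent. In an orthonormal basis of the range of $\Pi$, the matrix $D$ has independent $\mathcal N(0,\delta/n)$ entries, and it is independent of $(\bar X,z)$. With $\theta^*=A\beta^*$ we have $y=\bar X\theta^*+z$ and $\|\theta^*\|\le\sqrt2$. Let $P$ be the orthogonal projection onto the span of $\bar x_1,\dots,\bar x_k,z$, and let $P^\perp=I-P$.

**Lemma 1.** *With high probability, the following hold.*

(a) *The singular values of $\bar X$ lie in $[1/2,2]$, the norms $\|y\|$ and $\|z\|$ are at most $2$, and*
$$\|\bar X^{\mathsf T}z\|+\|\bar X^{\mathsf T}\bar X-\operatorname{diag}(\rho_g)\|\le C\sqrt{k/n}.$$

(b) *$\|D\|^2\le C\delta(1+km/n)$, $\ \|PD\|^2\le C\delta km/n$, and $\|X_S\|^2\le25m$.*

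(c) *If $km\le n/16$, then $\|P^\perp Dw\|^2\ge c\delta\|w\|^2$ for all $w$ in the range of $\Pi$.*

*Proof.* For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [17, Chapter 6]. Apply this to $\bar X$, $y$, $z$ and $D$. Conditionally on $(\bar X,z)$, apply it to $PD$ and $P^\perp D$, which are Gaussian matrices with $k+1$ and $n-k-1$ rows and at most $2km$ columns.

Conditionally on $z$, the entries of $\bar X^{\mathsf T}z$ are independent Gaussians of variance at most $\|z\|^2/n$. This gives the remaining bound in (a). Finally,
$$\|X_S\|\le\|\bar X\|\|A\|+\|D\|\le2\sqrt{2m}+\sqrt\delta\,\big(2+\sqrt{2km/n}\big)\le5\sqrt m.\qquad\square$$

We record two consequences. Let $h\in\mathbb R^S$, $\Delta=Ah$ and $w=\Pi h$. Since $\bar X\Delta=PX_Sh-PDw$, Lemma 1 gives
$$\|\Delta\|\le2\|X_Sh\|+2\|PDw\|, \tag{2.2}$$
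$$\mathcal E(\beta^*+h)\le C\big(\|\Delta\|^2+\delta(1+km/n)\|w\|^2\big). \tag{2.3}$$
Also, if $\omega$ is a function of $(X_S,z)$, then it is independent of the other columns. With probability at least $1-2p^{-3}$,
$$\max_{j\notin S}|x_j^{\mathsf T}\omega|\le3\|\omega\|\sqrt{L/n}. \tag{2.4}$$

All lower bounds use the following example. Every relevant column has the same covariance with the response, and only the group sizes differ.

**Example 1.** Let $m\ge2$, $2km\le n$ and $1\le N\le\min\{k,m\}$. The group sizes take the $N$ values $m+i\lfloor m/N\rfloor$, $0\le i<N$. Each value is shared by $\lfloor k/N\rfloor$ or $\lceil k/N\rceil$ groups, which form a *level*. Put
$$a=(2k)^{-1/2},\qquad \beta_j^*=\frac a{\rho m_g+\delta}\quad(j\in G_g).$$
Then $\rho_g\theta_g^*=a$ and $1/2\le\|\beta^*\|_\Sigma^2\le1$. The entries on $S$ are at least $a/(2m)$. Entries on different levels differ by at least
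$$\zeta=\frac a{16mN}.$$

Fix $\lfloor m/2\rfloor$ disjoint pairs of indices in each group. Below, a *pair* always means one of these. Their total number is $M=k\lfloor m/2\rfloor\ge km/3$, and each level contains at most $2M/N$ of them. For real $t$, put
$$v_t=ty-X\beta^*=tz+(t-1)X\beta^* .$$

**Lemma 2.** *In Example 1, with high probability, the following hold for all $t\in\mathbb R$ and $\xi\in\mathbb R^n$.*

(a) $\|v_t\|\ge c(|t|+|t-1|)\ge c$.

(b) $\|X_S^{\mathsf T}v_t-(t-1)a\mathbf 1\|^2\le C\|v_t\|^2km/n$.

(c) *At least $0.9M$ pairs $\{i,j\}$ satisfy $|\langle x_i-x_j,v_t\rangle|\ge\tau_t$, where $\tau_t=\frac1{20}\sqrt{\delta/n}\,\|v_t\|$.*

(d) $\sum_{\rm pairs}\langle x_i-x_j,\xi\rangle^2\le C\delta\|\xi\|^2$.

*Proof.* Part (a) is the singular value bound for the $n\times2$ Gaussian matrix $(z,X\beta^*)$. The vector in (b) equals
$$A^{\mathsf T}\Big[t\bar X^{\mathsf T}z+(t-1)\big(\bar X^{\mathsf T}\bar X-\operatorname{diag}(\rho_g)\big)\theta^*\Big]+D^{\mathsf T}Pv_t ,$$
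so (b) follows from (a) and Lemma 1. The sum in (d) is at most $2\|D\|^2\|\xi\|^2$.

For (c), condition on $(\bar X,z)$ and project the $M$ vectors $x_i-x_j$ onto the plane spanned by $z$ and $X\beta^*$. The projections are independent $\mathcal N(0,2\delta I_2/n)$ vectors. A centered strip of half-width $\frac1{20}\sqrt{\delta/n}$ has probability less than $1/20$. Strips in the plane have finite VC dimension. By the Vapnik–Chervonenkis inequality [17, Chapter 4], with probability at least $1-Ce^{-cM}$ all their empirical frequencies are within $1/20$ of their probabilities. This proves (c). $\square$

## §3 The grouping effect

We begin with the $l_{1-2}$ model. The identity behind its grouping inequality is equation (2.4) of [14]. At a local minimizer, the same identity bounds the differences of coefficients from below.

**Theorem 3.** *In Example 1, with high probability, the following holds for all $\lambda>0$, $\alpha\in[0,1]$ and $t>0$. Every local minimizer $\hat\beta$ of (1.2) with the penalty (1.3) satisfies*
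$$\mathcal E(t\hat\beta)\ge c\min\Big\{\frac{km}n,\frac\delta m\Big\}. \tag{3.1}$$

*Proof.* Put $h=t\hat\beta-\beta^*$ and $E=\mathcal E(t\hat\beta)$. We may assume $E\le c'\delta/m$ for a small constant $c'$. The number of nonpositive entries of $\hat\beta_S$ is then at most
$$(2m/a)^2\|h_S\|^2\le8km^2E/\delta\le M/10 .$$
Hence at least $0.9M$ pairs have two positive entries.

Choose two such pairs. The span of their coordinate differences $e_i-e_j$ contains a unit vector $e$ orthogonal to $\hat\beta$. Along this direction the $l_1$ norm is locally constant, and the objective has second derivative $\|De\|^2-\alpha\lambda/\|\hat\beta\|$. Local minimality and Lemma 1(b) give
$$\kappa:=\alpha\lambda/\|\hat\beta\|\le C\delta .$$

For a positive pair, the first-order conditions give
$$\langle x_i-x_j,y-X\hat\beta\rangle=-\kappa(\hat\beta_i-\hat\beta_j).$$
Multiplying by $t$ and using $\beta_i^*=\beta_j^*$, we obtain
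$$\langle x_i-x_j,v_t\rangle=\langle x_i-x_j,Xh\rangle-\kappa(h_i-h_j).$$
At least $0.8M$ positive pairs satisfy Lemma 2(c). Summing the squares over them and using Lemma 2(a) and (d),
$$cM\delta/n\le C\delta\|Xh\|^2+C\delta^2\|h_S\|^2\le C\delta E .$$
Thus $E\ge ckm/n$. $\square$

We turn to general penalties. Call $(b,u)\in\mathbb R^p\times\mathbb R^p$ *$d$-monotone* if the real line can be divided into $d$ intervals with the following property. For each interval, either $b_i<b_j$ implies $u_i\le u_j$ whenever $b_i,b_j$ lie in it, or $b_i<b_j$ implies $u_i\ge u_j$ whenever they do.

Suppose that $R$ is proper, convex and invariant under permutations, and that $u\in\partial R(b)$. Comparing $b$ with the vector obtained by exchanging two entries gives
$$(u_i-u_j)(b_i-b_j)\ge0 . \tag{3.2}$$
Hence $(\hat\beta,X^{\mathsf T}(y-X\hat\beta))$ is $1$-monotone for every minimizer of (1.2). For a stationary point of the $l_{1-2}$ model it is $3$-monotone. For SCAD and MCP, with or without a ridge term, it is $d$-monotone for an absolute constant $d$.

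The next lemma is the main lower bound. To suppress the noise inside a group, the gradient of the penalty must rise by the noise level across the values taken on that group. These rises accumulate over the levels, and their sum becomes a bias. Put
$$\Lambda_d=\min\Big\{\frac{km}n,\ \frac\delta{mN^2},\ \frac{\delta kN^2}{d^2n}\Big\}.$$

**Lemma 4.** *There is an absolute constant $C_0$ such that the following holds in Example 1, on the events of Lemmas 1 and 2. Let $\delta N^2\ge C_0d^2$, $t\in\mathbb R$, $\xi\in\mathbb R^n$ and $u=X^{\mathsf T}(v_t-\xi)$. If $(b,u)$ is $d$-monotone, then*
$$E:=\|\xi\|^2+\delta\|(b-\beta^*)_S\|^2\ge c\Lambda_d .$$

*Proof.* We may assume $E\le c'\min\{km/n,\delta/(mN^2)\}$ for a small constant $c'$. Define $W\ge0$ by
$$W^2=\frac{10}M\|u_S-(t-1)a\mathbf1\|^2 .$$
Lemma 2(b) and $\|X_S\|^2\le25m$ give
$$W^2\le C\big(\|v_t\|^2/n+E/k\big). \tag{3.3}$$

Call a pair $\{i,j\}$ good if it has the following four properties.

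1. $|\langle x_i-x_j,v_t\rangle|\ge\tau_t$.
2. $|\langle x_i-x_j,\xi\rangle|\le\tau_t/2$.
3. Both $|b_i-\beta_i^*|$ and $|b_j-\beta_j^*|$ are less than $\zeta/2$.
4. Both $u_i$ and $u_j$ lie within $W$ of $(t-1)a$.

Each property fails for at most $M/10$ pairs. For the first this is Lemma 2(c), and for the fourth it follows from the definition of $W$. By Lemma 2(a) and (d), the second fails for at most $CnE$ pairs. The third fails for at most $4E/(\delta\zeta^2)=2048km^2N^2E/\delta$ pairs. Both numbers are at most $M/10$ when $c'$ is small.

Thus at least $0.6M$ pairs are good, and at least $N/4$ levels contain a good pair. Select one good pair from each such level.

The open windows of radius $\zeta/2$ around the $N$ values of $\beta_S^*$ are disjoint. At most $d-1$ of them contain a division point of the $d$ intervals. We have $N\ge8d$ if $C_0\ge64$, so one interval contains the windows of at least $N/(8d)$ selected pairs.

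Take two of these pairs. By property 3, both entries of $b$ in one pair are smaller than both entries in the other. By monotonicity, the corresponding segments with endpoints $u_i,u_j$ have disjoint interiors. Each segment has length at least $\tau_t/2$ by properties 1 and 2. By property 4, all segments lie in an interval of length $2W$. Therefore
$$\frac N{8d}\cdot\frac{\tau_t}2\le2W .$$
Together with (3.3), this yields
$$\frac{\delta N^2}{d^2}\cdot\frac{\|v_t\|^2}n\le C\Big(\frac{\|v_t\|^2}n+\frac Ek\Big).$$
For large $C_0$, the first term on the right is at most half of the left side. Since $\|v_t\|\ge c$, we obtain $E\ge c\delta kN^2/(d^2n)$. $\square$

**Theorem 5.** *In Example 1, suppose that $\delta N^2\ge C_0d^2$. With high probability,*
$$\mathcal E(t\hat\beta)\ge c\Lambda_d \tag{3.4}$$
*for every $t>0$ and every $\hat\beta$ such that $(\hat\beta,X^{\mathsf T}(y-X\hat\beta))$ is $d$-monotone. With $d=1$, this covers simultaneously all minimizers of (1.2) for all permutation-invariant convex penalties.*

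*Proof.* Apply Lemma 4 with $b=t\hat\beta$ and $\xi=X(b-\beta^*)$. Then $v_t-\xi=t(y-X\hat\beta)$, and $E\le\mathcal E(b)$. $\square$

The $l_{1+2}$ model attains this limit. Put
$$\varphi=\min\Big\{\frac{km}n,\ \delta\sqrt{\frac k{mn}}\Big\}.$$

**Theorem 6.** *In the grouped model with any $m\ge1$, let $\hat\beta$ solve (1.2) with the penalty (1.4), where*
$$\lambda_1=6\sqrt{L/n},\qquad\lambda_2=m\sqrt{\varphi+k/n}.$$
*With high probability,*
$$\mathcal E(\hat\beta)\le C\Big(\frac{kL}n+\varphi\Big)\le C\Big(\frac{kL}n+\Big(\frac{\delta k}n\Big)^{2/3}\Big). \tag{3.5}$$

*Proof.* First minimize over vectors supported on $S$. The residual $r$ is a function of $(X_S,z)$, and $\|r\|\le\|y\|\le2$. By (2.4), $|x_j^{\mathsf T}r|\le\lambda_1$ for $j\notin S$. Hence the restricted minimizer is $\hat\beta$. It satisfies
$$X_S^{\mathsf T}r=\lambda_1q+2\lambda_2\hat\beta,\qquad q\in\partial\|\hat\beta\|_1 . \tag{3.6}$$
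Put $\Delta=A(\hat\beta-\beta^*)$ and $w=\Pi\hat\beta$, so that $r=z-\bar X\Delta-Dw$.

By (2.1) and (3.2), $\langle q,w\rangle\ge0$. Take the inner product of (3.6) with $w$ and use $P^\perp r=-P^\perp Dw$. This gives
$$2\lambda_2\|w\|^2+\|P^\perp Dw\|^2\le\langle r,PDw\rangle\le C\sqrt{\delta km/n}\,\|w\|. \tag{3.7}$$
Next average (3.6) over $G_g$:
$$\bar x_g^{\mathsf T}r=\lambda_1\bar q_g+2\lambda_2(\theta_g^*+\Delta_g)/m_g,\qquad|\bar q_g|\le1 .$$
Multiplying by $\Delta_g$ and summing, we find
$$\|\bar X\Delta\|^2\le\|\Delta\|\Big(\|\bar X^{\mathsf T}z\|+2\|Dw\|+\lambda_1\sqrt k+2\sqrt2\,\lambda_2/m\Big).$$
By Lemma 1 and (2.3),
$$\mathcal E(\hat\beta)\le C\big(kL/n+\varphi+\delta(1+km/n)\|w\|^2\big).$$

It remains to bound the last term. If $\varphi=\delta\sqrt{k/(mn)}$, then (3.7) gives
$$\delta\Big(1+\frac{km}n\Big)\|w\|^2\le C\,\frac{\varphi^2+\delta^2k^2/n^2}{\varphi+k/n}\le C\Big(\varphi+\frac kn\Big).$$
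If $\varphi=km/n$, then $m^3\le n/k$, and so $km\le n/16$. Now (3.7) and Lemma 1(c) give $\delta\|w\|^2\le Ckm/n$. This proves the first inequality in (3.5). The second follows from
$$\varphi\le(km/n)^{1/3}\big(\delta\sqrt{k/(mn)}\big)^{2/3}.\qquad\square$$

Whenever $N=\lfloor(n/km)^{1/4}\rfloor$ is admissible in Theorem 5, we have $\Lambda_1\ge c\varphi$. For each such group size, the elastic net is therefore optimal among symmetric convex penalties, up to a constant factor and the term $kL/n$. The worst case over $m$ is as follows.

**Corollary 7.** *Fix $\rho$, and let $n^{1/7}\le k\le c_\rho n/L$, where $c_\rho>0$ is small enough.*

(a) *With $m=\lceil(n/k)^{1/2}\rceil$ and $N=1$, the bound (3.1) is at least $c_\rho(k/n)^{1/2}$.*

(b) *With $m=\lceil(n/k)^{1/3}\rceil$, $N=\lfloor(n/k)^{1/6}\rfloor$ and $d=1$, Theorem 5 applies, and the bound (3.4) is at least $c_\rho(k/n)^{2/3}$.*

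*Proof.* In (b), the assumption $k\ge n^{1/7}$ gives $N\le k$. The other conditions of Example 1 and Theorem 5 hold because $n/k$ is large. The bounds follow by substitution. $\square$

## §4 Linearized Bregman Iteration

The iterate $\beta^l$ is ordered like $X^{\mathsf T}\omega^l$, where $\omega^l$ is the sum of all earlier residuals. The large differences required in Lemma 4 can therefore be carried by $\omega^l$ without appearing in the current residual. This allows the iteration to pass the limit of Section 3. Its parameters depend on $m$, $n$ and $p$, but not on the groups, $k$ or $\rho$.

**Theorem 8.** *There is an absolute constant $C_1\ge50$ with the following property. In the grouped model with any $m\ge1$, run (1.5) with*
$$\gamma=\frac1{25m},\qquad K=4\lceil C_1L\rceil,\qquad\mu=6K\sqrt{L/n}. \tag{4.1}$$
*With high probability,*
$$\mathcal E(\beta^K)\le C\,\frac{k\log p}n .$$

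*Proof.* Put $\nu=\sqrt{kK/n}$. The constants in this proof do not depend on $C_1$. We choose $c_0$ after $C_1$, so that $\nu\le1/4$. Note that $\mu\sqrt k\le6K\nu$.

**Step 1. Restriction to $S$.** Run the iteration with $X_S$ in place of $X$. Write
$$r^l=y-X_S\beta^l,\qquad h^l=\beta^l-\beta^*,\qquad u^l=X_S^{\mathsf T}\omega^l=\mu q^l+\beta^l/\gamma,$$
where $q^l\in\partial\|\beta^l\|_1$. Since $\gamma\|X_S\|^2\le1$,
$$\langle r^l,r^l-r^{l+1}\rangle=\langle u^{l+1}-u^l,\beta^{l+1}-\beta^l\rangle\ge\gamma^{-1}\|\beta^{l+1}-\beta^l\|^2\ge\|r^l-r^{l+1}\|^2 .$$
It follows that $\|r^{l+1}\|\le\|r^l\|\le2$, and so $\|\omega^l\|\le2K$ for $l\le K$. By (2.4) and a union bound, $|x_j^{\mathsf T}\omega^l|\le\mu$ for all $j\notin S$ and $l\le K$. The restricted and full iterations therefore agree up to step $K$.

Let $J$ be the objective in (1.6), and put
$$E_l=\tfrac12\|r^l\|^2-\tfrac12\|z\|^2,\qquad F_l=J(\beta^*)-J(\beta^l)-\langle u^l,\beta^*-\beta^l\rangle\ge0 .$$
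The sequence $E_l$ is nonincreasing. The usual three-point argument for mirror descent (see, for example, [12]) gives
$$\begin{aligned}F_l-F_{l+1}&\ge\frac1{2\gamma}\|\beta^{l+1}-\beta^l\|^2+\langle r^l,r^{l+1}-z\rangle\\&\ge\tfrac12\|r^{l+1}\|^2+\tfrac12\|r^l\|^2-\langle r^l,z\rangle\ \ge\ E_{l+1}.\end{aligned} \tag{4.2}$$

**Step 2. The grouping effect along the path.** Put $\Delta^l=Ah^l$, $w^l=\Pi\beta^l$ and
$$Q_l=\langle\omega^l,Dw^l\rangle=\mu\langle q^l,w^l\rangle+\|w^l\|^2/\gamma .$$
By (2.1), $\langle q^l,w^l\rangle\ge0$. Thus Lemma 1(b) gives
$$\|Dw^l\|^2\le\|w^l\|^2/\gamma\le Q_l,\qquad\|PDw^l\|\le C\sqrt{kQ_l/n}. \tag{4.3}$$
Since $P^\perp\omega^{l+1}=P^\perp\omega^l-P^\perp Dw^l$,
$$\begin{aligned}\|P^\perp\omega^{l+1}\|^2-\|P^\perp\omega^l\|^2&=-2Q_l+2\langle\omega^l,PDw^l\rangle+\|P^\perp Dw^l\|^2\\&\le-Q_l+CK\sqrt{kQ_l/n}\\&\le-\tfrac12Q_l+CK\nu^2 .\end{aligned}$$
Summing over $l<K$, we obtain
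$$\|P^\perp\omega^K\|^2+\sum_{l<K}Q_l\le CK^2\nu^2 . \tag{4.4}$$

We next prove
$$F_l\le13\|\Delta^l\|^2+2\mu\sqrt k\,\|\Delta^l\|+Q_l . \tag{4.5}$$
Dropping the index $l$, we have
$$F=\frac1{2\gamma}\Big(\sum_g\frac{\Delta_g^2}{m_g}+\|w\|^2\Big)+\mu\sum_j\big(|\beta_j^*|-q_j\beta_j^*\big).$$
Consider a group with $\theta_g^*>0$. The negative case is symmetric, and a zero group contributes nothing to the last sum. With $i,j$ ranging over $G_g$, we have $\theta_g^*\le|\Delta_g|+\sum_{\beta_i>0}\beta_i$. Hence the contribution of this group is
$$\frac{\theta_g^*}{m_g}\sum_j(1-q_j)\le2|\Delta_g|+\frac1{m_g}\sum_{\beta_i>0}\ \sum_{q_j<1}\beta_i(1-q_j).$$
In the double sum, $q_i=1$ and $\beta_j\le0$. So each term is at most $(\beta_i-\beta_j)(q_i-q_j)$, and each unordered pair of indices occurs at most once. By (2.1), these contributions add up over all groups to at most $2\|\Delta\|_1+\langle q,w\rangle$. This proves (4.5).

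Finally,
$$\tfrac12\|X_Sh^l\|^2=E_l+\langle\bar X^{\mathsf T}z,\Delta^l\rangle+\langle z,PDw^l\rangle .$$
Lemma 1(a) and (2.2) turn this into
$$\|X_Sh^l\|^2\le4E_l+C\nu^2+C\|PDw^l\|. \tag{4.6}$$

**Step 3. The bound $E_K\le C\nu^2$.** Suppose that $E_K\ge B\nu^2$, where $B\ge1$. Then $E_l\ge B\nu^2$ for all $l\le K$. By (4.2), $F_l$ is decreasing and
$$F_{K/2}\ge BK\nu^2/2 . \tag{4.7}$$

By (4.4), at least $K/4$ indices $l\in\{1,\dots,K/2\}$ satisfy $Q_l\le CK\nu^2$. For such an index, (4.3) gives $\|PDw^l\|\le C\nu^2$. Then (4.6) and (2.2) give $\|\Delta^l\|^2\le CE_l$. By (4.5),
$$F_l\le C\big(E_l+K\nu\sqrt{E_l}\big).$$
Consequently, for an absolute constant $c_1\in(0,1]$,
$$F_{l-1}\ge F_l+E_l\ge F_l\Big(1+c_1\min\Big\{1,\frac{F_l}{K^2\nu^2}\Big\}\Big).$$

Let $\Psi(F)=\log F-K^2\nu^2/F$. Both terms of $\Psi$ are increasing. The last inequality implies $\Psi(F_{l-1})-\Psi(F_l)\ge c_1/2$: use the first term if $F_l\ge K^2\nu^2$, and the second term otherwise.

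By (4.5), $F_0\le C(1+K\nu)$. Summing over $l\le K/2$ and using (4.7), we get
$$\frac{c_1K}8\le\log\frac{F_0}{F_{K/2}}+\frac{K^2\nu^2}{F_{K/2}}\le\log(Cn)+\frac{2K}B .$$
This is impossible if $B=32/c_1$ and $C_1$ is large, because $K\ge4C_1\log n$. Hence $E_K\le C\nu^2$.

**Step 4. The last iterate.** Write $h,\Delta,w$ for the quantities at step $K$.

*Case 1: $m\ge K$.* By (4.3), $\|w\|\le\gamma\|D^{\mathsf T}\omega^K\|$. Split $\omega^K$ using $P$ and $P^\perp$. Lemma 1(b) and (4.4) give
$$\|w\|^2\le\frac C{m^2}\Big(\frac{km}nK^2+\Big(1+\frac{km}n\Big)K^2\nu^2\Big)\le\frac{CkK^2}{mn}.$$
Thus $\|PDw\|\le C\nu^2$ and $(1+km/n)\|w\|^2\le C\nu^2$. Now (4.6), (2.2) and (2.3) give $\mathcal E(\beta^K)\le C\nu^2$.

*Case 2: $m<K$.* Here $km/n\le\nu^2\le1/16$. Since $P^\perp X_Sh=P^\perp Dw$, Lemma 1(b) and (c) give
$$\delta\|w\|^2\le C\|X_Sh\|^2,\qquad\|PDw\|\le C\nu\|X_Sh\| .$$
Then (4.6) yields $\|X_Sh\|\le C\nu$. Again (2.2) and (2.3) give $\mathcal E(\beta^K)\le C\nu^2$. Since $\nu^2=kK/n$, the theorem follows. $\square$

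This order is in general optimal among all estimators. Suppose that all columns form known independent groups of size $m$, and that only the choice of the $k$ relevant groups and their coefficients is unknown. The group means and $y$ are then sufficient statistics. The problem reduces to $k$-sparse regression on $p/m$ independent Gaussian columns, whose minimax error has order $k\log(p/km)/n$ [13]. This matches Theorem 8 whenever $km\le p^{1-\epsilon}$ for a fixed $\epsilon>0$.

At the cost of more logarithms, the iteration needs no exact groups. The next result allows overlapping groups and unequal factor loadings.

**Proposition 9.** *Replace the group structure by the following assumptions. The columns in $S$ are independent of the others, $\#S\le2km$, and their covariance satisfies $\|\Sigma_S\|\le2m$. The vector $\beta^*$ is supported on $S$, satisfies $\|\beta^*\|_\Sigma\le1$, and lies in the span of the eigenvectors of $\Sigma_S$ with eigenvalues at least $m/2$. Then, with the parameters (4.1), $\mathcal E(\beta^K)\le CkL^4/n$ with high probability.*

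*Proof.* With high probability, $\|y\|\le2$ and, by [17, Theorem 6.1],
$$\|X_S\|\le2\|\Sigma_S\|^{1/2}+\sqrt{\operatorname{tr}\Sigma_S/n}\le5\sqrt m .$$
So Step 1 above applies unchanged.

Put $\Gamma=X_S^{\mathsf T}X_S$ and $b^l=(I-\gamma\Sigma_S)^l\beta^*$. These vectors are deterministic and satisfy $\|b^l\|_\Sigma\le1$. By Bernstein's inequality and a union bound, with high probability every entry of
$$f^l=X_S^{\mathsf T}z+(\Gamma-\Sigma_S)b^l,\qquad l<K,$$
has absolute value at most $C\sqrt{L/n}$.

The vectors $e^l=\gamma u^l-\beta^*+b^l$ satisfy $e^0=0$ and
$$e^{l+1}=(I-\gamma\Gamma)e^l+\gamma f^l+\gamma^2\mu\Gamma q^l .$$
Since $\|I-\gamma\Gamma\|\le1$ and $\|(I-\gamma\Gamma)^i\gamma\Gamma\|\le1/(i+1)$, we obtain
$$\|e^K\|\le C\gamma\mu\sqrt{km}\,\log K .$$
Moreover, $h^K=e^K-b^K-\gamma\mu q^K$, and $\|b^K\|\le\sqrt{2/m}\,\exp(-K/50)$. Therefore
$$\mathcal E(\beta^K)\le27m\|h^K\|^2\le Ck\mu^2\log^2K+Cn^{-2}\le CkL^4/n .\qquad\square$$

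## §5 Prediction on new samples

When $p$ is much larger than $n$, an estimator can fit the noise with the irrelevant columns at almost no out-of-sample cost. We show that this does not evade the lower bounds.

In this section the columns outside $S$ are independent, and $X_0$ is the matrix that they form. By the singular value bound of Section 2 and a union bound, with high probability
$$\text{every submatrix of $X_0$ with at most $10n$ columns has norm at most } B_0=C\sqrt L . \tag{5.1}$$
Let $P_\omega^\perp$ denote the projection orthogonal to $\omega$.

**Lemma 10.** *With high probability, the following holds for all $\omega\ne0$ and all $b\in\mathbb R^{S^c}$. If $(b_i-b_j)\langle x_i-x_j,\omega\rangle\ge0$ for all $i,j\notin S$, then*
$$\|P_\omega^\perp X_0b\|\le CL\|b\| .$$

*Proof.* Let $\|\omega\|=1$. Call $H\subset S^c$ an upper set for $\omega$ if $\langle x_i,\omega\rangle\ge\langle x_j,\omega\rangle$ whenever $i\in H$ and $j\in S^c\setminus H$. We claim that all upper sets satisfy
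$$\Big\|P_\omega^\perp\sum_{j\in H}x_j\Big\|\le C\sqrt{L\,\#H}. \tag{5.2}$$
For $\#H\le n$ this follows from (5.1).

Put $\eta=p^{-6}$. Let $\omega'$ range over an $\eta$-net of the unit sphere, and let $s'$ range over the multiples of $B_0\eta$ in $[-B_0,B_0]$. There are at most $(3/\eta)^{n+1}\le\eta^{-4n}$ choices.

For a fixed choice, the set $H'=\{j\notin S:\langle x_j,\omega'\rangle\ge s'\}$ is independent of $P_{\omega'}^\perp X_0$. Hence (5.2) holds for $(\omega',H')$ except with probability $\eta^{5n}$, if $C$ is large. The probability that at least $10n$ columns lie in the slab $|\langle x,\omega'\rangle-s'|\le2B_0\eta$ is at most
$$(2pB_0\eta\sqrt n)^{10n}\le\eta^{5n}.$$
A union bound excludes both failures for all choices.

Now let $H$ be an upper set for $\omega$ with $\#H>n$. Choose $\omega'$ within $\eta$ of $\omega$, and $s'$ within $B_0\eta$ of $\min_{j\in H}\langle x_j,\omega\rangle$. The columns indexed by $H\triangle H'$ lie in the slab, so there are fewer than $10n$ of them. By (5.1), the left side of (5.2) is at most
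$$C\sqrt{L\,\#H'}+B_0\sqrt{10n}+2\eta pB_0\le C\sqrt{L\,\#H}.$$
This proves the claim.

For $s>0$, the sets $\{b_j>s\}$ and $\{b_j<-s\}$ are upper sets for $\omega$ and $-\omega$, respectively. Let $b_{(1)}\ge b_{(2)}\ge\cdots$ be the ordered absolute values of the entries of $b$. Integrating (5.2) over $s$ gives
$$\|P_\omega^\perp X_0b\|\le C\sqrt L\int_0^\infty\sqrt{\#\{j:|b_j|>s\}}\,ds\le C\sqrt L\sum_j\frac{b_{(j)}}{\sqrt j}\le CL\|b\|.\qquad\square$$

**Theorem 11.** *In Example 1, let the columns outside $S$ be independent. With high probability, the following hold for all $t>0$.*

(a) *Every local minimizer $\hat\beta$ of (1.2) with a penalty (1.3) satisfies*
$$\|t\hat\beta-\beta^*\|_\Sigma^2\ge\frac cL\min\Big\{\frac{km}n,\frac\delta m\Big\}.$$

(b) *Suppose that $\delta N^2\ge C_0$. Let $\hat\beta$ be a minimizer of (1.2) with a permutation-invariant convex penalty and a nonzero residual, or the solution of (1.6) for any $\mu,\gamma>0$. Then*
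$$\|t\hat\beta-\beta^*\|_\Sigma^2\ge c\Lambda_1/L^2 .$$

*Proof.* Put $b=t\hat\beta$ and $h=b-\beta^*$. Since $2km\le n$, Lemma 1 gives $\|X_Sh_S\|\le C\|h\|_\Sigma$. Also $\|b_{S^c}\|\le\|h\|_\Sigma$.

(a) The vector $\hat\beta$ has at most $n+1$ nonzero entries. For $\alpha=0$, the entries of $X$ have a joint density, so the Lasso solution is almost surely unique with at most $n$ nonzero entries [16]. For $\alpha>0$ we argue as in [19]. A larger support would contain a direction $e\ne0$ with $Xe=0$ and $e\perp\hat\beta$, along which the objective has a negative second derivative.

By (5.1), it follows that $\|Xh\|^2\le CL\|h\|_\Sigma^2$. Theorem 3 gives the result.

(b) Let $\omega$ be the residual in the penalized case, and a Lagrange multiplier in the case of (1.6). The multiplier is nonzero because $y\ne0$. In both cases $ty-Xb$ is a multiple of $\omega$, and (3.2) holds for $(b,X^{\mathsf T}\omega)$. Put
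$$\xi=X_Sh_S+P_\omega^\perp X_0b_{S^c}.$$
Then
$$v_t-\xi=ty-Xb+(I-P_\omega^\perp)X_0b_{S^c}$$
is also a multiple of $\omega$. Hence $(b,X^{\mathsf T}(v_t-\xi))$ is $1$-monotone. Lemmas 4 and 10 give
$$c\Lambda_1\le\|\xi\|^2+\delta\|h_S\|^2\le CL^2\|h\|_\Sigma^2 .\qquad\square$$

In particular, the solution of (1.6) is subject to the exponent $2/3$. The improvement in Theorem 8 comes from stopping the iteration early.

## References

[1] E Bair, T Hastie, D Paul, R Tibshirani. *Prediction by supervised principal components*, Journal of the American Statistical Association, 2006, 101(473): 119-137.

[2] P C Bellec. *The noise barrier and the large signal bias of the Lasso and other convex estimators*, arXiv:1804.01230.

[3] H D Bondell, B J Reich. *Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR*, Biometrics, 2008, 64(1): 115-123.

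[4] P Bühlmann, P Rütimann, S van de Geer, C H Zhang. *Correlated variables in regression: clustering and sparse estimation*, Journal of Statistical Planning and Inference, 2013, 143(11): 1835-1858.

[5] J F Cai, S Osher, Z W Shen. *Convergence of the linearized Bregman iteration for ℓ₁-norm minimization*, Mathematics of Computation, 2009, 78(268): 2127-2136.

[6] M Celentano, A Montanari. *Fundamental barriers to high-dimensional regression with convex penalties*, The Annals of Statistics, 2022, 50(1): 170-196.

[7] A S Dalalyan, M Hebiri, J Lederer. *On the prediction performance of the Lasso*, Bernoulli, 2017, 23(1): 552-581.

[8] H W Engl, M Hanke, A Neubauer. *Regularization of Inverse Problems*, Kluwer, 1996.

[9] M A T Figueiredo, R D Nowak. *Ordered weighted ℓ₁ regularized regression with strongly correlated covariates: theoretical aspects*, Proceedings of AISTATS, 2016.

[10] M Hebiri, S van de Geer. *The Smooth-Lasso and other ℓ₁+ℓ₂-penalized methods*, Electronic Journal of Statistics, 2011, 5: 1184-1226.

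[11] S Osher, F Ruan, J Xiong, Y Yao, W Yin. *Sparse recovery via differential inclusions*, Applied and Computational Harmonic Analysis, 2016, 41(2): 436-469.

[12] S Paik, K Zhou, M Telgarsky, R J Tibshirani. *Basic inequalities for first-order optimization with applications to statistical risk analysis*, arXiv:2512.24999.

[13] G Raskutti, M J Wainwright, B Yu. *Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls*, IEEE Transactions on Information Theory, 2011, 57(10): 6976-6994.

[14] Y Shen, W L Guo, R F Hu. *On the grouping effect of the $l_{1-2}$ models*, Applied Mathematics-A Journal of Chinese Universities, 2022, 37(3): 422-434.

[15] Y Shen, B Han, E Braverman. *Stability of the elastic net estimator*, Journal of Complexity, 2016, 32(1): 20-39.

[16] R J Tibshirani. *The lasso problem and uniqueness*, Electronic Journal of Statistics, 2013, 7: 1456-1490.

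[17] M J Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge University Press, 2019.

[18] J Wu, P L Bartlett, J D Lee, S M Kakade, B Yu. *Risk comparisons in linear regression: implicit regularization dominates explicit regularization*, preprint, 2025.

[19] P Yin, Y Lou, Q He, J Xin. *Minimization of $\ell_{1-2}$ for compressed sensing*, SIAM Journal on Scientific Computing, 2015, 37(1): A536-A563.

[20] W Yin, S Osher, D Goldfarb, J Darbon. *Bregman iterative algorithms for ℓ₁-minimization with applications to compressed sensing*, SIAM Journal on Imaging Sciences, 2008, 1(1): 143-168.

[21] Y Zhang, M J Wainwright, M I Jordan. *Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators*, Electronic Journal of Statistics, 2017, 11(1): 752-799.

[22] D X Zhou. *On grouping effect of elastic net*, Statistics & Probability Letters, 2013, 83(9): 2108-2112.

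[23] H Zou, T Hastie. *Regularization and variable selection via the elastic net*, Journal of the Royal Statistical Society, Series B, 2005, 67(2): 301-320.
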